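\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\WD}{\mathrm{WD}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pf}[1]{\vspace{3mm}\noindent\textbf{#1.}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}
\title{\Large\bf The Price of Stages in Augmented Uniform Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\emph{Abstract}:
A multi-stage augmented design keeps every run already performed, so it may be
less uniform than a design of the same size chosen at once. We call the largest
ratio of their squared wrap-around $L_2$-discrepancies, over all stages, the
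price of the design. We study it for any fixed number $m$ of continuous factors,
up to constants depending on $m$. When the stage sizes are revealed one at a
time, the best worst-case price for at most $l$ stages and $N$ runs has order
$\min\{l,\log 2N\}$, and exact stage-by-stage minimization attains this order
for $l\le\log 2N$. When the sizes are known in advance, the best price of every
schedule is governed by a branching number $\kappa\le1+\log_2l$: it lies between
$c\kappa$ and $C\kappa\log\log 4N$. The factor $\log\log 4N$ is not needed for
one factor, or for stages of equal size, whose price has order $\log 2l$. The
construction combines an interlaced Halton design with greedy expansions into
unit fractions.

\section{Introduction}

When runs are expensive, an experiment is often carried out in stages. After
each stage the data are analyzed, and the experiment either stops or receives
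further runs. Since any stage may be the last, all the accumulated designs
should be uniform. But they are nested, and the uniform designs of different
sizes in general are not. It is therefore natural to ask how much uniformity is
lost by working in stages.

Yang, Zhou and Zhang \cite{YZZ19} studied multi-stage augmented designs under
the wrap-around $L_2$-discrepancy (WD, \cite{H98}). In their procedure each
stage minimizes the WD with the earlier runs held fixed; see also
\cite{YZZ17,YZ21}. Their lower bound for a stage contains the WD of the
preceding design. Thus it shows how well one stage has been optimized, but it
does not compare the outcome with a one-stage design, or with a multi-stage
design whose stages are chosen jointly. We make both comparisons. For a fixed
number of two- and three-level factors, as in \cite{YZZ19}, the WD is bounded
away from zero and the loss is bounded. We therefore consider continuous
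factors, for which it is unbounded.

Two extreme cases are understood. For one stage with $N$ runs and $m$ factors,
the least squared WD has order $N^{-2}(\log N)^{m-1}$. This goes back to Roth
\cite{R54,R80}; see \cite{HMOU16} for the periodic setting. If every stage has
one run, a further factor $\log N$ is unavoidable \cite{P86,KP22}, and Kritzer,
Nagel and Pillichshammer \cite{KNP26} recently gave sequences of that order.
Adding one run at a time greedily was studied by Kritzinger \cite{K21}, and
Denkta\c{s} \cite{D26} showed that it has the optimal order when $m=1$.

Less is known between the extremes. For the sequences of Dick and Pillichshammer
\cite{DP14}, the loss in squared $L_2$-discrepancy is at most a constant times
the binary digit sum of $N$. This is small for special sizes, but of order
$\log N$ for typical ones. Owen \cite{O16} showed that the sizes of nested
equal-weight rules must grow geometrically if their worst-case error has the
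optimal order $N^{-\alpha}$ with $\alpha>1$. That argument does not reach the
WD, which corresponds to $\alpha=1$. For a general schedule with $l$ stages, we
know of no earlier bound on the loss better than $O(\min\{l,\log N\})$.

This paper gives the following results, for every fixed $m$.
\begin{enumerate}
\item If later stage sizes are unknown when a stage is designed, the worst-case
loss $\min\{l,\log 2N\}$ cannot be improved by any rule.
\item If the sizes are known, the loss of each individual schedule is determined,
up to a factor $\log\log 4N$, by a combinatorial quantity $\kappa$. In particular
it is always $O(\log 2l\cdot\log\log 4N)$.
\item The order of the loss is exactly $\kappa$ for every schedule when $m=1$,
and exactly $\log 2l$ for equal stages of any size.
\end{enumerate}

The paper is organized as follows. Section 2 defines the price and states the
bounds. Section 3 describes the construction and gives examples. Section 4
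contains conclusions and open questions. The lower bounds and the stage-by-stage
procedure are treated in Appendix A, and the construction is justified in
Appendix B.

\section{WD criterion for multi-stage augmented designs}

A design $D$ is a finite multiset of $[0,1)^m$. As in \cite{YZZ19}, $\WD(D)$
denotes the \emph{squared} discrepancy,
\[
\WD(D)=-\Big(\frac43\Big)^m+\frac1{|D|^2}\sum_{x,y\in D}\mathcal K(x,y),\qquad
\mathcal K(x,y)=\prod_{k=1}^m\Big(\frac32-|x_k-y_k|(1-|x_k-y_k|)\Big).
\]
Let $\WD^*(N)$ be its minimum over designs with $N$ runs. For a finite signed
measure $\nu$, write $\nu(f)=\int f\,d\nu$ and define the Hilbert norm
$\|\nu\|^2=\iint\mathcal K\,d\nu\,d\nu$. With $U$ the uniform distribution,
\[
|D|^2\,\WD(D)=\|\nu_D\|^2,\qquad\text{where }\nu_D=\sum_{x\in D}\delta_x-|D|\,U .
\]
Logarithms are to base 2. The positive constants $c,C$, and those implied by
$\asymp$ and $O(\cdot)$, depend only on $m$ unless stated otherwise. Put
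$w(x)=(1+\log\max\{x,1\})^{m-1}$. The one-stage result quoted above is
\begin{equation}\label{one}
N^2\,\WD^*(N)\asymp w(N).
\end{equation}
It also follows from Lemma \ref{roth} and Proposition \ref{class} below.

\subsection{Stage sizes known in advance}

\begin{definition}
A \emph{schedule} is a set $S=\{N_1<\dots<N_l\}$ of positive integers. Its stage
sizes are $n_j=N_j-N_{j-1}$, where $N_0=0$. A \emph{multi-stage augmented design}
with schedule $S$ is a chain $D^{(1)}\subset\dots\subset D^{(l)}$ with
$|D^{(j)}|=N_j$. Its \emph{price} is
\[
\max_{1\le j\le l}\ \frac{\WD(D^{(j)})}{\WD^*(N_j)} .
\]
The least price of such a design is denoted by $\rho(S)$.
\end{definition}

The price is the reciprocal of the lowest efficiency among the stages, and is at
least 1. It depends on how the numbers $N_j$ cluster. Call two nonempty finite
sets of integers $A,B$ \emph{separated} if one lies entirely to the left of the
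other and $\dist(A,B)\ge\max\{\diam A,\diam B\}$.

\begin{definition}
Put $\sigma(S)=0$ if $|S|\le1$, and otherwise
\[
\sigma(S)=\max\big\{w(\dist(A,B))+\min\{\sigma(A),\sigma(B)\}:\ A,B\subset S
\text{ separated}\big\}.
\]
The \emph{branching number} of the schedule $S$ is
\[
\kappa(S)=1+\max_{1\le j\le l}\frac{\sigma(\{N_1,\dots,N_j\})}{w(N_j)} .
\]
\end{definition}

The function $\sigma$ is monotone under inclusion. For $m=1$, it is the largest
height of a complete binary tree of separated clusters in $S$, a version of the
Horton--Strahler number. For $m\ge2$, a branching across a short gap has less
weight. A related notion appears in Schmidt \cite{S72}, who bounded the number
of nonempty derived sets of the set of points at which a one-dimensional
sequence has small local discrepancy.

\begin{proposition}\label{kappa}
(1) $\kappa(S)\le1+\log l$.

(2) If every interval $[x,2x]$ contains at most $h$ elements of $S$, then
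$\kappa(S)\le2+\log h$.

(3) If $n_{j+1}\le n_j/4$ for all $j$, then $\kappa(S)\le2$.

(4) Let $a,n$ be positive integers. If $S$ has $h$ consecutive elements, all at
most $ahn$, with gaps in $[n,an]$, then $\kappa(S)\ge c_a\log 2h$, where $c_a>0$
depends on $a$ and $m$.
\end{proposition}

The next two theorems show that $\kappa$ governs the price of every schedule.

\begin{theorem}\label{lower}
Every multi-stage augmented design with schedule $S$ has a stage $j$ with
$N_j^2\,\WD(D^{(j)})\ge c\,\sigma(S)$. Moreover, $\rho(S)\ge c\,\kappa(S)$.
\end{theorem}

\begin{theorem}\label{upper}
For every schedule $S$ there is a multi-stage augmented design with
\[
\WD(D^{(j)})\le C\,\kappa(S)\,\log\log(4N_j)\,\WD^*(N_j),\qquad j=1,\dots,l.
\]
For $m=1$ the factor $\log\log(4N_j)$ can be omitted, so that
$\rho(S)\asymp\kappa(S)$.
\end{theorem}

The prescribed sizes are met exactly, and they need no arithmetic structure. For
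equal stages the two bounds can be made to agree for every $m$.

\begin{theorem}\label{equal}
If $S=\{n,2n,\dots,ln\}$, then $\rho(S)\asymp\log 2l$, uniformly in $n$. There is
a design with $\WD(D^{(j)})\le C\log(2j)\,\WD^*(jn)$ for $j=1,\dots,l$.
\end{theorem}

The case $n=1$ recovers the known order for sequences, and shows that
$\rho(S)\le C\log 2N_l$ for every $S$.

\begin{remark}
The WD is continuous on the torus, which is compact. By a diagonal argument,
Theorem \ref{upper} therefore extends to infinite schedules whose finite initial
parts have bounded $\kappa$.
\end{remark}

\begin{remark}
Theorems \ref{lower}--\ref{equal} also hold for factors with $q\ge N_l^2$ equally
spaced levels. Indeed $\|\delta_x-\delta_y\|^2\le C|x-y|$, so rounding all runs
to the levels changes $\|\nu_D\|$ by at most $C|D|/\sqrt q\le C$.
\end{remark}

\subsection{Stage sizes revealed one at a time}

A \emph{sequential rule} chooses the $n_j$ runs of stage $j$ as a function of
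$n_1,\dots,n_j$ only. An example is the \emph{stage-by-stage procedure}, the
analogue for continuous factors of the procedure in \cite{YZZ19}: the new runs
minimize $\WD(D^{(j)})$ exactly, with $D^{(j-1)}$ held fixed.

\begin{theorem}\label{online}
(1) For every schedule, the stage-by-stage procedure satisfies
\[
\WD(D^{(j)})\le Cj\,\WD^*(N_j),\qquad j=1,\dots,l.
\]

(2) For every sequential rule and all $l,N\ge1$, there is a schedule $S$ with at
most $l$ stages, at most $N$ runs and $\kappa(S)\le2$, on which the rule has
price at least $c\min\{l,\log 2N\}$.

(3) Over schedules with at most $l$ stages and at most $N$ runs, the best
worst-case price of a sequential rule has order $\min\{l,\log 2N\}$.
\end{theorem}

Thus for $l\le\log 2N$ the stage-by-stage procedure is minimax among sequential
rules, up to a constant. Knowing the schedule is nevertheless valuable. With
about $\log N$ stages, every sequential rule pays order $\log N$ on some schedule
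whose planned price is $O(\log\log 4N)$.

\section{Construction algorithm and illustrative examples}

The construction has three parts: a master design with many uniform subdesigns, a
tree that fixes the order in which the schedule is cut, and a method for making
one cut.

Choose distinct odd primes $p_2,p_2',\dots,p_m,p_m'$, and put $b_k=p_kp_k'$ and
$b=b_2\cdots b_m$ (so $b=1$ if $m=1$). Write an integer $i\ge0$ in base $p$ as
$\sum_{r\ge1}e_r^{(p)}(i)\,p^{r-1}$. The master design with $M$ runs is
\[
z_i=\Big(\frac iM,y_2(i),\dots,y_m(i)\Big),\quad 0\le i<M,\qquad
y_k(i)=\sum_{r\ge1}\frac{p_k'\,e_r^{(p_k)}(i)+e_r^{(p_k')}(i)}{b_k^{\,r}} .
\]
This is Dick's digit interlacing \cite{D08,DP14}, applied to Halton's points
\cite{H60} in place of a digital net. For a periodic function $x$ on $\mathbb Z$
with average value $d(x)$, put
\[
\Delta(x)=\sum_{0\le i<M}x(i)\,\delta_{z_i}-M\,d(x)\,U .
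\]
Periodic sets are identified with their indicators, so $d(A)$ is the density of
$A$. By a \emph{class} we mean a residue class whose modulus is coprime to $b$.

\begin{proposition}\label{class}
For every $M$ and every class $B$, $\ \|\Delta(B)\|^2\le C\,w(M\,d(B))$.
\end{proposition}

A \emph{cutting tree} on an interval $I$ with integer endpoints is obtained by
cutting $I$ repeatedly at integers until only unit intervals remain, each part
having at least a quarter of the length of its parent. For an interval $J$ that
is cut, let $\Lambda_J$ be the continuous function that is 1 at the cut point, 0
outside $J$, and linear on both parts. Put
\[
\Phi(t)=\sum_Jw(|J|)\,\Lambda_J(t).
\]

\begin{proposition}\label{tree}
For all $S$ and $I$ there is a cutting tree on $I$ with
$\Phi(t)\le64\,\big(w(|I|)+\sigma(S\cap I)\big)$ for all $t\in S\cap I$.
\end{proposition}

The main difficulty is to cut a set in an arbitrary ratio so that both parts can
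be cut again. A subclass takes up only a unit fraction of a class, and a binary
expansion of the ratio needs about $\log M$ subclasses. The greedy expansion of
Fibonacci and Sylvester \cite{S80} needs only about $\log\log M$, but the
complements of its terms are no longer classes. These complements must be kept
few and small.

A \emph{piece} is either a class or a \emph{punctured class} $B\setminus B'$,
where $B'\subset B$ are classes and $d(B)/d(B')$ is an odd integer greater than
1. For a set given as a disjoint union of pieces, the \emph{punctured share} is
the proportion of its density that lies in punctured classes. For $n\ge2$, let
$G=G(n)$ be the least power of 2 with
\begin{equation}\label{G}
G\ge8\big(8b^2+1+\log(3\log n)\big).
\end{equation}
Then $G\le C\log\log 2n$.

\begin{proposition}\label{cut}
Let $X\neq\emptyset$ be a disjoint union of at most $24G$ pieces with punctured
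share $\theta\le1/2$, and let $1/4\le\lambda\le3/4$. There are a class
$H\subset X$ and a random set $L\subset X$, with finitely many outcomes, such
that the following hold.

(1) In every outcome, both $L$ and $X\setminus L$ are nonempty disjoint unions of
at most $24G$ pieces, with punctured share at most $\theta+20\cdot2^{-G}$.

(2) $1_L=\lambda1_X+\xi-\eta1_H$, where always $d(\xi)=0$ and
$0\le\eta\le n^{-3}$, and
\[
\Ex\,\xi=0,\qquad \Ex\|\Delta(\xi)\|^2\le C\,G\,w(M\,d(X)).
\]
\end{proposition}

The bound $24G$ is the same before and after the cut, so the cost of a cut does
not grow with the number of earlier cuts. Algorithm 1 produces the design of
Theorem \ref{upper} for $m\ge2$.

\vspace{3mm}
\noindent\rule{\textwidth}{0.4mm}\\
{\bf Algorithm 1}~~Construction of a multi-stage design with schedule $S$\\[-2mm]
\rule{\textwidth}{0.4mm}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Take a power of two $M\ge\max\{N_l,2\}$. For $n=1,2,4,\dots,M$, let $A_n$
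be the set of multiples of $M/n$.
\item For $n=2,4,\dots,M$, take the tree of Proposition \ref{tree} on $[n/2,n]$,
and carry out Step 3 at each of its cuts, from the root downward.
\item If $[a,a']$ is cut at $t=(1-\lambda)a+\lambda a'$, apply Proposition
\ref{cut} to $X=A_{a'}\setminus A_a$. Choose the outcome $L$ that minimizes
$\|\Delta(A_a\cup L)\|$, and set $A_t=A_a\cup L$.
\item Order $0,\dots,M-1$ so that every $A_t\cap[0,M)$ is an initial segment.
Let $D^{(j)}$ consist of the runs $z_i$ for the first $N_j$ indices.
\end{enumerate}
\vspace{-3mm}
\noindent\rule{\textwidth}{0.4mm}

\begin{example}
\emph{Let $N_{j+1}\ge(1+\delta)N_j$ for all $j$, with $\delta>0$ fixed. By
Proposition \ref{kappa}(2), $\kappa$ is bounded in terms of $\delta$. Hence one
sequence has squared WD within a factor $O_\delta(\log\log 4N_j)$ of the optimum
at all these sizes. A bound by the binary digit sum gives order $\log N_j$ for
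typical sizes.}
\end{example}

\begin{example}
\emph{Let $N_j=j^2$. Proposition \ref{kappa}(4), applied to $l/2\le j\le l$ with
$n=l$ and $a=2$, gives $\kappa\ge c\log 2l$. Hence $\rho(S)\asymp\log 2N_l$.
Being able to stop at the squares costs as much, in order, as being able to stop
after every run.}
\end{example}

\begin{example}
\emph{Let each stage have at most a quarter of the runs of the preceding stage.
The planned price is $O(\log\log 4N_l)$, and $O(1)$ for $m=1$. The schedules that
prove Theorem \ref{online}(2) are of this type.}
\end{example}

\section{Conclusion and discussion}

For a fixed number of continuous factors, the loss from experimenting in stages
depends on what is known beforehand. Without the schedule, its worst-case order
is $\min\{l,\log 2N\}$. With the schedule, it lies between $c\kappa$ and
$C\kappa\log\log 4N$, and it has order $\log 2l$ for equal stages.

We have not decided whether the factor $\log\log 4N$ is necessary for general
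schedules when $m\ge2$. In particular, for fixed $l$ and $N\to\infty$, our bounds
on the worst planned price are only $c\log 2l$ and $Cl$. We also do not know
whether the stage-by-stage procedure remains minimax when $l$ is much larger than
$\log N$. Finally, our constants are large and grow quickly with $m$. The results
describe orders of magnitude, and Algorithm 1 is not meant to replace stochastic
search for small designs.

\section*{Appendix A}

We first express the norm in a Faber--Schauder basis, as in \cite{HMOU16}. For a
base $a\ge2$, fix an orthonormal basis $h_1,\dots,h_{a-1}$ of the mean-zero
functions on $[0,1)$ that are constant on each $[i/a,(i+1)/a)$. A \emph{hat} on
an $a$-adic interval $J=[x_0,x_0+|J|)$ is a function equal to
$\int_0^{(x-x_0)/|J|}h_s$ on $J$ and to 0 elsewhere. Hats are bounded by 1. For
$a=2$ we take the symmetric tent of height $1/2$.

Fix a base for each coordinate. A \emph{test function} is a product
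$f(x)=\prod_kf_k(x_k)$, where $f_k$ is a hat on an interval $J_k$, or $f_k=1$ and
$J_k=[0,1)$. Its box is $\prod_kJ_k$, its shape is $(|J_1|,\dots,|J_m|)$, and
$V_f$ is the volume of its box. A shape of volume $V$ has at most $C/V$ test
functions. The bases we use depend only on $m$.

\begin{lemma}\label{faber}
$\|\nu\|^2\asymp\sum_fV_f\,\nu(f)^2$ for all finite signed measures $\nu$.
\end{lemma}

\pf{Proof} A univariate factor of $\mathcal K$ equals
$\frac43+\sum_{h\ne0}e^{2\pi\mathrm ih(x-y)}/(2\pi^2h^2)$. It is the reproducing
kernel of the periodic Sobolev space with squared norm
$\frac34(\int g)^2+\frac12\int g'^2$. An equivalent squared norm is
$g(0)^2+\int g'^2$. For the latter, the constant 1 and the hats multiplied by
$|J|^{1/2}$ form an orthonormal basis, since the derivatives of these hats are
the Haar functions. Equivalence of Hilbert norms passes to tensor products, and
$\|\nu\|$ is the dual norm. Parseval's identity gives the result.\qed

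\vspace{3mm}
In the rest of this appendix all bases are 2. Let
$E_k(\nu)=\sum_f2^{-k}\nu(f)^2$, summed over the products of $m$ hats with
$V_f=2^{-k}$. Then
\begin{equation}\label{Ek}
\sum_{k\ge0}E_k(\nu)\le C\|\nu\|^2,\qquad
E_k(\nu)+E_k(\nu')\ge\tfrac12E_k(\nu'-\nu).
\end{equation}
The next lemma is Roth's empty-box argument \cite{R54}.

\begin{lemma}\label{roth}
If the designs $P,P'$ satisfy $|P|+|P'|\le2^{k-1}$ and $|P'|-|P|\ge2^k/12$, then
$E_k(\nu_{P'}-\nu_P)\ge c_0w(2^k)$, where $c_0>0$ depends only on $m$.
\end{lemma}

\pf{Proof} There are $\binom{k+m-1}{m-1}\ge w(2^k)/(m-1)!$ shapes of volume
$2^{-k}$. For each of them, at least half of the $2^k$ boxes miss both $P$ and
$P'$. For the product of hats on such a box,
$|(\nu_{P'}-\nu_P)(f)|=(|P'|-|P|)4^{-m}2^{-k}\ge4^{-m}/12$.\qed

\vspace{3mm}
Taking $P=\emptyset$ and $2N\le2^k<4N$ gives the lower bound in (\ref{one}).

\pf{Proof of Proposition \ref{kappa}} (1) One of two separated subsets of $S$ has
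at most $|S|/2$ elements. By induction, $\sigma(S)\le w(\max S)\log|S|$.

For (2) and (3), let $A,B\subset\{N_1,\dots,N_j\}$ be separated, with $A$ on the
left.

(2) We have $\diam B\le\dist(A,B)\le\min B$, so $|B|\le h$. Hence
$w(\dist(A,B))+\sigma(B)\le w(N_j)(1+\log h)$.

(3) Let $\max A=N_i$. Then $\dist(A,B)\le\sum_{s>i}n_s<n_i$. If $|A|\ge2$, we
would have $\diam A\ge n_i$, which is impossible. So $\sigma(A)=0$.

(4) Let $r$ be the largest integer with $(a+2)^r\le h$, and let $i<r$. Among any
$(a+2)^{i+1}$ consecutive ones of the given elements, take the first $(a+2)^i$
and the last $(a+2)^i$. These sets have diameters at most $an(a+2)^i$, and their
distance is at least this number. By induction, the given elements have
$\sigma\ge\sum_{i<r}w(n(a+2)^i)$. The terms with $i\ge(r-1)/2$ number at least
$r/2$, and each is at least $c_a'w(ahn)$. Thus $\kappa\ge1+c_a'r/2$.\qed

\pf{Proof of Theorem \ref{lower}} Write $D_t=D^{(j)}$ and $\nu_t=\nu_{D_t}$ for
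$t=N_j$. Put $k(A)=\lceil\log\diam A\rceil+1$ if $|A|\ge2$, and $k(A)=0$ if
$|A|=1$. We show by induction on $|A|$ that every nonempty $A\subset S$ contains
a $t$ with
\begin{equation}\label{ind}
\sum_{k\le k(A)}E_k(\nu_t)\ge\frac{c_0}4\,\sigma(A).
\end{equation}
This is trivial for $|A|=1$. Otherwise let $A',A''$ attain the maximum defining
$\sigma(A)$, with $A'$ on the left, and let $t',t''$ be the elements given by
induction. Put $g=\dist(A',A'')$, $s=\diam(A'\cup A'')$ and $k=k(A'\cup A'')$.
Separation gives $2\max\{\diam A',\diam A''\}\le s\le3g$. Hence
\[
\max\{k(A'),k(A'')\}<k\le k(A),\qquad 2^k/12\le g\le t''-t'\le s\le2^{k-1}.
\]
Apply Lemma \ref{roth} with $P=\emptyset$ and $P'=D_{t''}\setminus D_{t'}$. By
(\ref{Ek}), one of $E_k(\nu_{t'})$ and $E_k(\nu_{t''})$ is at least $c_0w(g)/4$.
The index $k$ occurs in neither inductive sum, so (\ref{ind}) holds for $t'$ or
for $t''$.

Taking $A=S$ and using (\ref{Ek}) proves the first assertion. Apply it to
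$\{N_1,\dots,N_j\}$. By (\ref{one}), $N_i^2\WD^*(N_i)\le Cw(N_j)$ for $i\le j$,
so the price is at least $c\,\sigma(\{N_1,\dots,N_j\})/w(N_j)$. It is also at
least 1, which gives the second assertion.\qed

\pf{Proof of Theorem \ref{online}} (1) Let $P$ be an optimal design with $n_j$
runs, shifted modulo 1 by a uniform random vector. The shift does not change
$\|\nu_P\|$, and $\Ex\langle\nu_{D^{(j-1)}},\nu_P\rangle=0$. Since a minimum is
at most a mean, (\ref{one}) gives
\[
\|\nu_{D^{(j)}}\|^2\le\|\nu_{D^{(j-1)}}\|^2+Cw(n_j).
\]
Summing gives $\|\nu_{D^{(j)}}\|^2\le Cj\,w(N_j)$, and (\ref{one}) completes this
part.

(2) The price is at least 1, so we may assume $l\ge2$ and $N\ge32$. Let $h\ge2$
be the largest integer with $4^h\le N/2$. Put
$r=\min\{l-1,\lfloor h/2\rfloor\}$ and $a_i=4^{h-i}$. For $\omega\in\{0,1\}^r$,
consider the schedule whose stage sizes are $a_0$, followed in order by those
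$a_i$ with $\omega_i=1$. It has at most $l$ stages and $N$ runs, and
$\kappa\le2$ by Proposition \ref{kappa}(3). Let $\nu_\omega$ belong to the final
design that the rule produces.

Let $\omega,\omega'$ differ only in that $\omega_i=0$ and $\omega_i'=1$. Since
the rule is sequential, the stages larger than $a_i$ have the same runs in both
designs. The remaining runs form designs $P,P'$ with $|P|\le a_i/3$ and
$|P'|=|P|+a_i$. Lemma \ref{roth} applies with $2^{k_i}=4a_i$, and gives
\[
E_{k_i}(\nu_\omega)+E_{k_i}(\nu_{\omega'})\ge\frac{c_0}2\,w(4a_i).
\]
The $k_i$ are distinct, and $4a_i\ge\sqrt N$. Averaging over $\omega$ and summing
over $i$, we get $2^{-r}\sum_\omega\|\nu_\omega\|^2\ge c\,r\,w(N)$. By
(\ref{one}), some $\omega$ has price at least $cr$, and
$r\ge c\min\{l,\log 2N\}$.

(3) The lower bound is (2). For the upper bound, use the stage-by-stage procedure
if $l\le\log 2N$. Otherwise use initial segments of the design in Theorem
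\ref{equal} for the schedule $\{1,\dots,N\}$.\qed

\section*{Appendix B}

\pf{Proof of Proposition \ref{class}} Let $B$ have modulus $q$, and put $n=M/q$.
If $n\le1$, then $B$ selects at most one run and $\|\Delta(B)\|\le C$. Let $n>1$.
We use Lemma \ref{faber} with the bases $2,b_2,\dots,b_m$.

Fix a test function $f$, and put $\beta=nV_f$ and $Q=\prod_{k\ge2}|J_k|^{-1}$. By
the Chinese remainder theorem, the first $s$ digits of $y_k(i)$ in base $b_k$
correspond bijectively to $i\bmod b_k^s$. Therefore the $i\ge0$ in $B$ with
$y_k(i)\in J_k$ for all $k\ge2$ form a progression $i=i_0+qQt$, $t\ge0$, where
$0\le i_0<qQ$. Their first coordinates have spacing $Q/n=|J_1|/\beta$.

\emph{Case $\beta\le1$.} Each box of this shape contains at most one selected
run, and at most $2n$ boxes contain one. We have $|\Delta(B)(f)|\le2$ for such a
box, and $|\Delta(B)(f)|\le\beta$ for an empty box. So the shape contributes at
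most $C(nV_f+\beta^2)\le C\beta$ to the sum in Lemma \ref{faber}.

\emph{Case $\beta>1$.} Put
\[
\phi(t)=f_1\Big(\frac{i_0+qQt}M\Big),\qquad
g(t)=\prod_{k\ge2}f_k\big(y_k(i_0+qQt)\big),
\]
where $f_1$ is extended by zero outside $[0,1)$. If $|J_k|=b_k^{-s}$ and
$y\in J_k$ has digits $c_1,c_2,\dots$ in base $b_k$, then piecewise linearity
gives
\[
f_k(y)=\alpha(c_{s+1})+\alpha'(c_{s+1})\sum_{r\ge2}c_{s+r}b_k^{-r},\qquad
|\alpha|,|\alpha'|\le C .
\]
Substitute $c_{s+r}=p_k'e^{(p_k)}_{s+r}+e^{(p_k')}_{s+r}$. As $b_k^s$ divides
$Q$, the digits $c_{s+1}$, $e^{(p_k)}_{s+r}$ and $e^{(p_k')}_{s+r}$ have periods
$b_k$, $p_k^r$ and $(p_k')^r$ in $t$. So each $r$ gives two terms of size
$O(b_k^{-r})$, with periods $b_kp_k^r$ and $b_k(p_k')^r$. Fix $0<\gamma\le1$ such
that $\max\{p_k,p_k'\}^{1+\gamma}<b_k$ for all $k$. Multiplying over $k$, we get
\begin{equation}\label{series}
g=\sum_vg_v,\qquad\sum_v\|g_v\|_\infty T_v^{1+\gamma}\le C,
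\end{equation}
where $g_v$ has period $T_v$. Since $q$ is coprime to $b$, the $y$-coordinates
along the progression are equidistributed in $\prod_{k\ge2}J_k$. Hence
$\sum_vd(g_v)=Q\prod_{k\ge2}\int f_k$. Also $\int\phi=(n/Q)\int f_1$, so
\[
\Delta(B)(f)=\sum_v\ \sum_{u=0}^{T_v-1}g_v(u)
\Big(\sum_{t\equiv u\ (\mathrm{mod}\ T_v)}\phi(t)-\frac1{T_v}\int\phi\Big).
\]
The expression in parentheses is bounded by the variation of $\phi$, which is at
most 2. If $f_1$ is a hat, then $\phi$ is continuous and $\phi'$ has variation
$4/\beta$, so the error bound for the trapezoidal rule also gives
$T_v/(2\beta)$. In that case the expression is at most $2(T_v/\beta)^\gamma$ in
absolute value. By (\ref{series}), $|\Delta(B)(f)|\le C\beta^{-\gamma}$ if $f_1$
is a hat, and $|\Delta(B)(f)|\le C$ if $f_1=1$.

There are at most $Cw(n)$ shapes with $|J_1|=1$ and $\beta>1$, and at most
$(k+2)^{m-1}$ shapes with volume in $(2^{-k-1},2^{-k}]$. Therefore
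\[
\|\Delta(B)\|^2\le Cw(n)+C\sum_{k\ge0}(k+2)^{m-1}
\min\{n2^{-k},(n2^{-k})^{-2\gamma}\}\le Cw(n).
\]
The case $B=\mathbb Z$ is the upper bound in (\ref{one}).\qed

\pf{Proof of Proposition \ref{tree}} We use induction on $|I|$. There is nothing
to prove if $|I|=1$ or $S\cap I=\emptyset$. Put $\sigma=\sigma(S\cap I)$. Call an
interval $J\subset I$, with integer endpoints and $|J|\ge1$, \emph{heavy} if it
meets $S$ and $w(|J|)+\sigma(S\cap J)>\sigma$. The interval $I$ is heavy. Let
$J^*$ be a shortest heavy interval, and fix an integer $T\in J^*$.

Every heavy $J$ has $\dist(J,J^*)<|J|$. Otherwise $S\cap J$ and $S\cap J^*$ would
be separated, and
\[
\sigma\ge w(|J|)+\min\{\sigma(S\cap J),\sigma(S\cap J^*)\}>\sigma .
\]
Consequently every heavy $J$ satisfies
\begin{equation}\label{near}
\dist(T,J)<2|J| .
\end{equation}

Starting from $I$, cut every interval $J$ that has $|J|\ge2$ and satisfies
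(\ref{near}). Cut at $T$ if $T$ lies in the closed middle half of $J$, and
otherwise at an integer nearest to the midpoint. Let $\mathcal J$ be the family
of intervals that are cut. We claim that
$\sum_{J\in\mathcal J}\Lambda_J(t)\le64$ for all $t$. Note that $\Lambda_J$ has
Lipschitz constant at most $4/|J|$, and that a part has at most $3/4$ of the
length of its parent.

First take $t=T$. Suppose $T$ is interior to $J$ but not in its middle half. Then
$|T-e|<|J|/4$ for an endpoint $e$. The part $J'$ containing $e$ has
$|J'|\ge|J|/3$, so $|T-e|<\frac34|J'|$. Thus $T$ is in the middle half of $J'$,
or again in the quarter next to $e$. It follows that all $J\in\mathcal J$ with
$T$ in their interior share an endpoint $e$. Summing over them,
$\sum\Lambda_J(T)\le\sum4|T-e|/|J|\le16$.

For general $t$, the $J\in\mathcal J$ with $t$ in their interior form a chain,
and $|t-T|<3|J|$ for each of them by (\ref{near}). Over this chain,
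\[
\sum\Lambda_J(t)\le\sum\Lambda_J(T)+\sum\frac{4|t-T|}{|J|}\le16+48,
\]
which proves the claim.

Complete the tree by applying the induction hypothesis to each uncut interval. If
$t\in S$ is interior to such an interval $J$, then $J$ violates (\ref{near}) and
is not heavy. Its subtree adds at most $64(w(|J|)+\sigma(S\cap J))\le64\sigma$ to
$\Phi(t)$, and the other subtrees add nothing. The family $\mathcal J$
contributes at most $64w(|I|)$.\qed

\pf{Proof of Proposition \ref{cut}} Put $d=d(X)$. A punctured class has
$d(B)\le\frac32d(B\setminus B')$. So by Proposition \ref{class}, every piece
$Y\subset X$ satisfies $\|\Delta(Y)\|^2\le W$, where $W=Cw(Md)$. Every piece can
be \emph{halved} into two pieces of the same type and equal density by doubling
the moduli, because $b$ and $d(B)/d(B')$ are odd.

We start from $x=\lambda1_X$ and turn it into an indicator by random moves.
Throughout, $x$ takes values in $[0,1]$ and is constant on each current piece. A
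piece is \emph{fractional} if its value is neither 0 nor 1. Every move has
conditional mean zero and preserves $d(x)$.

\emph{Step 1: reserving a class.} Some unpunctured piece has density at least
$d/(48G)\ge2^{-G}d$. Halving it at most $G$ times gives a class $H$ with
$2^{-G}d\le d(H)<2^{1-G}d$. The set $X\setminus H$ consists of at most $25G$
pieces.

\emph{Step 2: rounding whole pieces.} This is the argument of Beck and Fiala
\cite{BF81}. Consider three sums over the pieces $Y$ of $X\setminus H$: the sum
of the values $x_Y$, the sum of $x_Yd(Y)$ over classes, and the sum of $x_Yd(Y)$
over punctured classes. While four of these pieces are fractional, choose a
nonzero direction on them that preserves the three sums. Move forward or backward
until a value reaches 0 or 1, with probabilities that give mean zero. After at
most $25G$ moves, at most three fractional pieces remain in $X\setminus H$. By
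the first sum, at most $\frac34\cdot25G$ pieces have value 1, and the same bound
holds for value 0.

\emph{Step 3: the remaining pieces.} Halve a fractional piece of value $u$, and
give the halves the values $\min\{2u,1\}$ and $\max\{2u-1,0\}$ in random order.
At most one half is fractional. Repeat on it, for at most $G+5$ halvings in all.
A fractional remainder then has density at most $2^{-G-5}d\le d(H)/32$. Round its
value to 0 or 1 with mean zero change, and in the same move adjust the value on
$H$ to preserve $d(x)$. Do this for each fractional piece left by Step 2. Then
$x$ is an indicator outside $H$, and its value $\lambda'$ on $H$ lies in
$[1/8,7/8]$.

\emph{Step 4: unit fractions.} Put $r_0=G\lambda'$. For $i=1,\dots,G$, let $u_i$
be the largest element of $\{0\}\cup\{1/K:K\ge1,\ K\equiv1\bmod2b\}$ not
exceeding $r_{i-1}$, and put $r_i=r_{i-1}-u_i$. After at most $7G/8$ steps the
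remainder is below 1. If $0<r_{i-1}<1$, then $K<1/r_{i-1}+2b$, so
\[
r_i<\frac{2b\,r_{i-1}^2}{1+2b\,r_{i-1}} .
\]
Unless the remainder vanishes, $s_i=1/(2br_i)$ therefore satisfies
$s_i>s_{i-1}^2+s_{i-1}$, starting above $1/(2b)$. It exceeds 2 after $8b^2$
steps, and is at least squared by each later step. By (\ref{G}), $r_G\le n^{-3}$.
Put $\eta=r_G/G$, and lower the value on $H$ by $\eta$ to
$\bar u=G^{-1}\sum_iu_i$. This change is not counted as a move.

Divide $H$ into $G$ classes $H_1,\dots,H_G$ of equal density, and give them the
values $u_1,\dots,u_G$ in a uniformly random order. The image of this move under
$\Delta$ has second moment
\[
\frac1{G-1}\sum_i(u_i-\bar u)^2\sum_i\big\|\Delta(H_i)-G^{-1}\Delta(H)\big\|^2
\le2GW .
\]
Finally, in each $H_i$ with value $1/K$, choose one of the $K$ subclasses of
density $d(H_i)/K$ uniformly. Give it the value 1, and give the rest of $H_i$ the
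value 0. That rest is empty or a punctured class. Now $x$ is the indicator of a
set $L$.

\emph{Verification.} Let $\xi$ be the sum of all moves. Apart from the
permutation, there are $O(G)$ moves, each changing the values on at most four
pieces. Martingale differences are orthogonal, so $\Ex\|\Delta(\xi)\|^2\le CGW$.
This proves (2).

Since $G\ge72$, each of $L$ and $X\setminus L$ has at most
$\frac34\cdot25G+3(G+6)+G\le24G$ pieces. Let $\mu=\lambda$ for $L$, and
$\mu=1-\lambda$ for $X\setminus L$. The density of the set is at least
$(\mu-2^{1-G})d\ge d/5$. The density of its punctured pieces differs from
$\mu\theta d$ only through the final roundings in Step 3 and through $H$, so it
is at most $(\mu\theta+3\cdot2^{-G})d$. The punctured share is thus at most
$\theta+5(3+2\theta)2^{-G}\le\theta+20\cdot2^{-G}$.\qed

\pf{Proof of Theorem \ref{upper}} Consider the interval $[n/2,n]$ in Algorithm 1.
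The set $A_n\setminus A_{n/2}$ is a single class. The tree has height at most
$3\log n$, and $60\cdot2^{-G}\log n\le1/2$ by (\ref{G}). By Proposition
\ref{cut}(1), the hypotheses of that proposition hold at every cut.

Let $[a,a']$ be cut at $t=(1-\lambda)a+\lambda a'$, and put
$\varepsilon_t=Md(A_t)-t$. Then $\varepsilon_{n/2}=\varepsilon_n=0$ and
\[
\varepsilon_t=(1-\lambda)\varepsilon_a+\lambda\varepsilon_{a'}-\eta Md(H),\qquad
0\le\eta Md(H)\le n^{-2}.
\]
Hence $|\varepsilon_t|\le1$ throughout, and $Md(X)\le a'-a+2$. Next,
\[
\Delta(A_a\cup L)=(1-\lambda)\Delta(A_a)+\lambda\Delta(A_{a'})+\Delta(\xi)
-\eta\Delta(H).
\]
Every periodic $A\subset A_n$ has $\|\Delta(A)\|\le Cn$, so the last term changes
the squared norm by at most $C$. Take expectations, and use $\Ex\,\xi=0$ and
convexity. The outcome chosen by the algorithm satisfies
\begin{equation}\label{rec}
\|\Delta(A_t)\|^2\le(1-\lambda)\|\Delta(A_a)\|^2+\lambda\|\Delta(A_{a'})\|^2
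+CG\,w(a'-a).
\end{equation}
The functions $\Lambda_J$ of the ancestors of $[a,a']$ are linear on $[a,a']$,
and those of all other $J\ne[a,a']$ vanish at $a$, $t$ and $a'$. So
\[
\Phi(t)=(1-\lambda)\Phi(a)+\lambda\Phi(a')+w(a'-a).
\]
Proposition \ref{class} bounds $\Delta(A_{n/2})$ and $\Delta(A_n)$, and induction
gives $\|\Delta(A_t)\|^2\le Cw(n)+CG\,\Phi(t)$. By monotonicity,
$\sigma(S\cap[n/2,n])\le\kappa(S)w(n)$. For $t\in S\cap[n/2,n]$, Proposition
\ref{tree} now yields
\[
\|\Delta(A_t)\|^2\le CG\,\kappa(S)\,w(n)\le C\kappa(S)\log\log(4t)\,w(t).
\]

It remains to pass to exactly $t=N_j$ runs. The size of $A_t\cap[0,M)$ differs
from $t$ by at most $|\Delta(A_t)(1)|+1\le C\|\Delta(A_t)\|+1$. The measure
$\nu_{D^{(j)}}-\Delta(A_t)$ consists of at most that many signed point masses,
together with $\varepsilon_tU$. Each of these has norm at most $(3/2)^{m/2}$.
Thus $\|\nu_{D^{(j)}}\|\le C(\|\Delta(A_t)\|+1)$, and (\ref{one}) proves the
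general bound.

For $m=1$, start from the designs $D_n=\{i/n:0\le i<n\}$, $n=1,2,4,\dots$, and
use the same trees. At a cut, list the points of $D_{a'}\setminus D_a$ as
$x_1<x_2<\cdots$, and select them by systematic sampling. That is, with $\zeta$
uniform on $[0,1)$, add $x_i$ to $D_a$ if
$\lfloor\lambda i+\zeta\rfloor>\lfloor\lambda(i-1)+\zeta\rfloor$. Exactly $t-a$
points are added, each with probability $\lambda$. The measure
$\nu=\nu_{D_t}-(1-\lambda)\nu_{D_a}-\lambda\nu_{D_{a'}}$ has expectation zero,
total mass zero, and a distribution function bounded by 1. Integration by parts
gives $\nu(g)^2\le\int g'^2$, so $\|\nu\|^2\le2$. For some $\zeta$, inequality
(\ref{rec}) therefore holds with $\nu_{D_t}$ in place of $\Delta(A_t)$ and with 2
as its last term. Proposition \ref{tree} gives $\|\nu_{D_t}\|^2\le C\kappa(S)$
for $t\in S$.\qed

\pf{Proof of Theorem \ref{equal}} The lower bound follows from Theorem
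\ref{lower} and Proposition \ref{kappa}(4) with $a=1$ and $h=l$.

For the upper bound, take $M=n2^r$ with $2^r\ge l$, and let $A_{n2^i}$ be the set
of multiples of $2^{r-i}$. Bisect each interval $[n2^i,n2^{i+1}]$ repeatedly,
down to length $n$. At an interval $[a,a']$ with midpoint $t$, halve the class
$A_{a'}\setminus A_a$ into $X_0$ and $X_1$. The two choices $A_t=A_a\cup X_0$ and
$A_t=A_a\cup X_1$ give
\[
\Delta(A_t)=\tfrac12\big(\Delta(A_a)+\Delta(A_{a'})\big)\pm
\tfrac12\big(\Delta(X_0)-\Delta(X_1)\big).
\]
Choose the sign for which the cross term in the squared norm is nonpositive. By
Proposition \ref{class},
\[
\|\Delta(A_t)\|^2\le\max\{\|\Delta(A_a)\|^2,\|\Delta(A_{a'})\|^2\}+Cw(n2^i).
\]
For $2^i\le j\le2^{i+1}$, the point $jn$ is reached after at most $i$ bisections,
so $\|\Delta(A_{jn})\|^2\le C\log(2j)\,w(jn)$. All moduli divide $M$. Hence
$A_{jn}$ selects exactly $jn$ runs, and $\Delta(A_{jn})=\nu_{D^{(j)}}$. The
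result follows from (\ref{one}).\qed

\end{document}
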